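# A short proof of the ARX limit for unstable linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an infinite-order ARX model is fitted to an unstable plant in closed loop, the unstable poles missing from the noise model leave an all-pass factor in the least-squares limit and raise the minimum cost. Galrinho, Everitt and Hjalmarsson established this by minimizing the cost in the frequency domain. We prove their theorem with one change of noise variable and the orthogonality principle. The setting is theirs: a scalar rational system, an inversely stable noise model, no unshared plant poles on the unit circle, stabilizing linear feedback, and a reference uncorrelated with the noise. The argument also covers unstable regulators and shared unstable poles, and shows exactly when the minimizer is unique among stable ARX filters.

## 1 Introduction

In the prediction error method (PEM), a model is chosen to minimize the variance of its one-step prediction error [1]. For autoregressive exogenous (ARX) models this is a linear least-squares problem. With enough lags, these models also approximate Box-Jenkins (BJ) systems, whose direct estimation is non-convex. It is therefore useful to know what an ARX model of infinite order identifies.

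For a stable plant, the ARX filters are the inverse noise model and its product with the plant [2]. An unstable plant pole that is absent from the noise model makes this product unstable. Ways to apply PEM in that situation were developed in [3,4], and Forssell and Ljung [4] obtain a stable predictor by inserting an all-pass factor in the noise model. Galrinho, Everitt and Hjalmarsson [5, Theorem 2] showed that the ARX minimizer acquires the same factor. Their proof, the only one we know of, splits the cost into two frequency integrals and minimizes one of them through a spectral factorization and an auxiliary extremal result. It then chooses the filters so that the other integral vanishes.

This note makes three contributions, under the assumptions of [5] recalled in Section 2. First, it gives a proof that needs no splitting of the cost, no factorization of a closed-loop spectrum, and no auxiliary extremal result. Second, the proof applies unchanged if the regulator is unstable, or if the plant and noise model also share unstable poles. Third, it identifies the excitation needed for uniqueness.

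The ingredients are not new. Mirroring the roots of a moving average by changing its driving noise is classical [6, Section 4.4]. The all-pass factor is that of [4,5], and it is also used in [7] to rewrite unstable network modules with stable filters. The orthogonality step is the usual one in consistency proofs for PEM [1, Chapter 8]. What we add is the observation that these suffice, because the new noise drives the whole loop through causal stable filters.

## 2 Problem Statement

A filter $\sum_{k\ge0}x_kq^{-k}$, where $q^{-1}$ is the unit delay, is called *stable* if $\sum_k|x_k|<\infty$, and *monic* if $x_0=1$. All coefficients are real, roots refer to the variable $q$, and the argument $q$ is omitted.

The output $y_t$ and the input $u_t$ obey

$$
y_t=Gu_t+He_t,\qquad u_t=r_t-Ky_t,\qquad G=\frac{L}{\Gamma F},\qquad H=\frac{C}{\Gamma D}. \tag{1}
$$

We assume the following.

* $\Gamma,F,C,D$ are monic polynomials in $q^{-1}$, and $L$ is a polynomial in $q^{-1}$ without constant term. All roots of $C$ and $D$ are inside the unit circle, and no root of $F$ is on it.
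* The noise $e_t$ is white, with zero mean and variance $\lambda_e>0$. The reference $r_t$ is wide-sense stationary, and $\mathbb E[r_se_t]=0$ for all $s,t$. (For a quasi-stationary reference, read $\mathbb E$ as the time-averaged expectation of [1, Chapter 2].)
* The regulator is stabilizing. That is, $K=N/M$, where $N$ and $M$ are stable filters, $M$ is monic, and $P:=\Gamma FM+LN$ has a stable inverse.¹ For polynomials $N$ and $M$, this says that the closed-loop characteristic polynomial $P$ has all its roots inside the unit circle.

Clearing denominators in (1) gives

$$
\Gamma Fy_t-Lu_t=v_t,\qquad Ny_t+Mu_t=Mr_t,\qquad\text{where}\quad v_t:=\frac{CF}{D}e_t. \tag{2}
$$

The data are the stationary solution of these two equations,

$$
y_t=\frac{LM}{P}r_t+\frac{M}{P}v_t,\qquad u_t=\frac{\Gamma FM}{P}r_t-\frac{N}{P}v_t, \tag{3}
$$

in which all four filters are stable. Since the sensitivity function is $S=(1+KG)^{-1}=\Gamma FM/P$, these are the closed-loop equations of [5].

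We call a pair

$$
A=1+\sum_{k\ge1}a_kq^{-k},\qquad B=\sum_{k\ge1}b_kq^{-k}
$$

*admissible* if both filters are stable. The problem is to minimize the asymptotic ARX cost

$$
J(A,B):=\mathbb E\big[(Ay_t-Bu_t)^2\big] \tag{4}
$$

over admissible pairs.

¹ The transfer-function definition of internal stability implies this one. Suppose that $S$, $GS$ and $KS$ are stable, and that $L$ and $\Gamma F$ have no common root on or outside the unit circle. Bézout's identity, divided by the greatest common divisor, gives stable $X,Y$ with $X\Gamma F+YL=1$. Then $M:=S/(\Gamma F)=XS+YGS$ is monic and stable, $N:=KM=XKS+Y(1-S)$ is stable, and $P=1$.

## 3 ARX Minimizer by Orthogonality

Let $p_1,\dots,p_m$ be the roots of $F$ outside the unit circle, repeated according to multiplicity, and define

$$
F_a=\prod_{k=1}^m(1-p_kq^{-1}),\qquad F_a^*=\prod_{k=1}^m(1-p_k^{-1}q^{-1}),\qquad F_s=\frac{F}{F_a},\qquad \rho=\prod_{k=1}^m|p_k|.
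$$

For $p\ne0$ we have $|1-pe^{-i\omega}|=|e^{-i\omega}-\bar p|=|p|\,|1-\bar p^{-1}e^{-i\omega}|$. The non-real $p_k$ occur in conjugate pairs, so

$$
\left|\frac{F_a(e^{i\omega})}{F_a^*(e^{i\omega})}\right|=\rho\qquad\text{for all }\omega. \tag{5}
$$

We can now state the theorem of [5], without its hypothesis that $H$ be stable.

**Theorem 1.** *Under the assumptions of Section 2, the cost (4) is minimized over admissible pairs by*

$$
\bar A=\frac1H\frac{F_a}{F_a^*}=\frac{\Gamma D}{C}\frac{F_a}{F_a^*},\qquad \bar B=\frac{D}{C}\frac{L}{F_sF_a^*}, \tag{6}
$$

*and the minimum is*

$$
J^\star=\left|\frac{F_a(e^{i\omega})}{F_a^*(e^{i\omega})}\right|^2\lambda_e=\rho^2\lambda_e. \tag{7}
$$

**Proof.** Write

$$
v_t=Ww_t,\qquad\text{where}\quad W:=\frac{CF_sF_a^*}{D},\qquad w_t:=\frac{F_a}{F_a^*}e_t .
$$

Both $W$ and $1/W$ are monic and stable, because all roots of $CF_sF_a^*$ and $D$ are inside the unit circle. Hence $\bar A=\Gamma F/W$ and $\bar B=L/W$ are admissible, and (2) gives $\bar Ay_t-\bar Bu_t=w_t$. For any admissible pair, therefore,

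$$
Ay_t-Bu_t=w_t+\delta_t,\qquad \delta_t:=(A-\bar A)y_t-(B-\bar B)u_t .
$$

Neither $A-\bar A$ nor $B-\bar B$ has a constant term. So, by (3) with $v_t=Ww_t$, the variable $\delta_t$ is an absolutely summable combination of the $r_s$ and $w_s$ with $s<t$.

Each of these is orthogonal to $w_t$. Indeed, $w$ is uncorrelated with $r$ because $e$ is, and $w$ is white because, by (5), its spectrum is the constant $\rho^2\lambda_e$. Thus

$$
J(A,B)=\rho^2\lambda_e+\mathbb E[\delta_t^2], \tag{8}
$$

and $\delta_t=0$ at $(\bar A,\bar B)$. ∎

Enlarging the admissible class does not lower the minimum. Orthogonality to $w_t$ survives mean-square limits, so (8) holds whenever the series in (4) converge in mean square.

The statement in [5] refers to (6) as *the* minimizers, although the proof there does not address uniqueness. We call the reference *exciting* if no nonzero stable filter $X$ satisfies $\mathbb E[(Xr_t)^2]=0$. This holds, for example, if its spectrum is positive almost everywhere.

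**Corollary 2.** *Under the assumptions of Section 2, (6) is the only admissible minimizer if and only if the reference is exciting.*

**Proof.** Put $\Delta_A=A-\bar A$, $\Delta_B=B-\bar B$ and $Q=(M\Delta_A+N\Delta_B)/P$. By (3),

$$
\delta_t=(LQ-\Delta_B)r_t+Qv_t .
$$

The two terms are orthogonal, and the spectrum of $v$ is positive everywhere. By (8), an admissible pair is thus a minimizer exactly when $Q=0$ and $\mathbb E[(\Delta_Br_t)^2]=0$. For an exciting reference this forces $\Delta_B=0$. Then $M\Delta_A=0$, so $\Delta_A=0$ because $M$ is monic. Conversely, if a stable $X\neq0$ satisfies $\mathbb E[(Xr_t)^2]=0$, then $\Delta_A=-q^{-1}NX$ and $\Delta_B=q^{-1}MX$ give a second minimizer. ∎

The recovery formulas of [5, Corollary 3] follow as they do there. Only at this point is stability of $H$ used.

**Corollary 3.** *Assume in addition that $H$ is stable. Let $\bar A_a$ be the monic polynomial whose roots are the zeros of $\bar A$ outside the unit circle, and let $\bar A_a^*$ be the one with the reciprocal roots. Then*

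$$
G=\frac{\bar B}{\bar A},\qquad H=\frac1{\bar A}\frac{\bar A_a}{\bar A_a^*},\qquad \lambda_e=J^\star\left|\frac{\bar A_a^*(e^{i\omega})}{\bar A_a(e^{i\omega})}\right|^2 .
$$

**Proof.** All roots of $\Gamma$, $D$, $C$ and $F_a^*$ are now inside the unit circle, so $\bar A_a=F_a$. Substitute this in (6) and (7). ∎

## 4 Practical Aspects

An estimated model has finitely many lags, and (8) measures the price of this restriction. Let $J_n$ be the minimum of (4) over admissible polynomials of degree at most $n$. Choose $\mu\in(0,1)$ larger than the modulus of every root of $CF_sF_a^*$. The coefficients $\bar a_k,\bar b_k$ of (6) are then $O(\mu^k)$. Inserting the truncations of $\bar A$ and $\bar B$ in (8) and using the triangle inequality, we get

$$
0\le J_n-J^\star\le\Big(\sqrt{\mathbb E[y_t^2]}\sum_{k>n}|\bar a_k|+\sqrt{\mathbb E[u_t^2]}\sum_{k>n}|\bar b_k|\Big)^2=O(\mu^{2n}).
$$

An unstable pole $p_k$ thus enters this rate like a stable pole at $1/p_k$. The bound concerns the asymptotic cost only, and says nothing about the error due to a finite sample.

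## 5 Examples

### 5.1 A Stable Regulator

The system simulated in [5] has $K=1$, $\lambda_e=1$ and

$$
G=\frac{q^{-1}-1.7q^{-2}}{1-2q^{-1}+2q^{-2}},\qquad H=\frac{1+0.2q^{-1}}{1-0.9q^{-1}} .
$$

Here $P=1-q^{-1}+0.3q^{-2}$, whose roots have modulus $\sqrt{0.3}$. The plant poles are $1\pm i$, so $F_a^*=1-q^{-1}+0.5q^{-2}$ and $\rho=2$. Theorem 1 gives $J^\star=4$, close to the sample value $3.9816$ reported in [5].

### 5.2 A Regulator with Integral Action

Take

$$
G=\frac{q^{-1}}{1-2q^{-1}},\qquad H=1,\qquad K=\frac{3-2q^{-1}}{1-q^{-1}} .
$$

Then $P=(1-2q^{-1})(1-q^{-1})+q^{-1}(3-2q^{-1})=1$, so the regulator is stabilizing. Theorem 1 gives

$$
\bar A=\frac{1-2q^{-1}}{1-0.5q^{-1}},\qquad \bar B=\frac{q^{-1}}{1-0.5q^{-1}},\qquad J^\star=4\lambda_e .
$$

The proof in [5], as written, does not cover this loop. It requires $HSF_a^*/F_a$ to be inversely stable, and here that filter is $(1-0.5q^{-1})(1-q^{-1})$.

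## 6 Discussion

The noise reaches the loop only through $v_t$, which is also a stable and inversely stable filtering of the white noise $w_t$. Hence $w_t$ can be computed from present and past data, and it is orthogonal to past data. Theorem 1 follows from these two facts, and the increased minimum (7) is the variance of $w_t$.

Both this proof and that of [5] use the all-pass identity (5) and the presence of the factor $F_a$ in the closed-loop noise response. The proof in [5] also needs the decomposition of the cost into two integrals, an extremal proposition for monic filters, inverse stability of $HSF_a^*/F_a$, and the joint solution of two optimality conditions. All four are replaced here by the single relation $\mathbb E[w_t\delta_t]=0$.

This also explains the wider scope. In our notation $HSF_a^*/F_a=WM/P$, which is inversely stable only if $K$ is stable. The proof of Theorem 1 inverts only $W$, which involves neither the regulator nor $\Gamma$.

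Finally, the extension to non-minimum phase noise mentioned in [5] needs no further argument. If $C$ has roots outside the unit circle but none on it, the proof of Theorem 1 applies with all exterior roots of $CF$ mirrored in the definitions of $W$ and $w_t$. The pair $(\Gamma F/W,\,L/W)$ is again a minimizer, and the minimum is $\lambda_e$ times the product of the squared moduli of those roots.
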